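\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\OO}{\mathcal{O}}
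\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Local polynomial smoothing on the simplex with Dirichlet kernels:\\ uniform expansions and a sharp bandwidth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the local linear smoother with Dirichlet kernel of Genest and Ouimet [arXiv:2408.07209], and its extension to any polynomial degree, on a simplex of dimension $d\ge2$ with a random design. Expansions of the unconditional bias and variance, and asymptotic normality, are obtained uniformly on the closed simplex wherever the local sample size diverges. They correct the boundary constants given earlier. The mean integrated squared error (MISE) is shown to contain a third term, due to the vertices. In the local linear case, the usual two-term expansion holds above an explicit critical bandwidth of order $\{n(\log n)^{d-1}\}^{-1/d}$ and fails below it. As a result, the classical optimal bandwidth is valid for $d\le4$ but makes the MISE diverge for $d\ge5$, where the smallest attainable MISE is found with its exact constant. A modification with no additional tuning parameter restores the two-term expansion for every degree and every $d\ge 2$.
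\end{abstract}

\section{Introduction}\label{sec:1}

When the predictors in a regression problem are proportions, such as the shares of the constituents of a soil sample, they lie in a simplex. The Dirichlet kernels of \citet{AL85} suit this domain because they put no mass outside it and become narrower near its faces. Their behavior in density estimation was described by \citet{OT22} and \citet{BGKO23}. In regression, they have been used in a Nadaraya--Watson (NW) estimator by \citet{BNE24}, in a local linear (LL) smoother by \citet{GO24}, who built on the univariate work of \citet{Chen02}, and in a Gasser--M\"uller estimator by \citet{DGKKO25}. The simulations in the last paper favor the LL smoother over the other two.

The theory available for this smoother consists of two results of \citet{GO24}, stated for a sample size $n$ and a bandwidth $b\to0$ with $nb^{d/2}\to\infty$. Their Proposition~1 gives the bias and variance at interior points and along certain sequences that approach a face. Their Proposition~2 gives a two-term expansion of the mean integrated squared error (MISE), which leads to the rate $n^{-4/(d+4)}$. They leave open the finer form of the boundary bias, the asymptotic distribution, and the extension to higher degrees.

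The present paper treats these three questions and determines when the MISE expansion is true. The latter point needs attention because the earlier argument takes expectations of approximations that hold only in probability. Near a vertex, the kernel covers about $nb^d$ observations rather than $nb^{d/2}$, and rare, nearly degenerate designs can dominate the risk. For the LL smoother, this happens exactly below an explicit bandwidth $b_*$. When $d\ge5$, the bandwidth of order $n^{-2/(d+4)}$ lies below $b_*$, and the best rate is $\{n(\log n)^{d-1}\}^{-2/d}$. A simple safeguard recovers the rate $n^{-4/(d+4)}$, with the expected constant.

The estimators are defined in Section~\ref{sec:2}. The results appear in Section~\ref{sec:3} and their proofs in Section~\ref{sec:4}. Section~\ref{sec:5} lists what remains open, and the Appendix contains four lemmas.

Some background may help to place these findings. For fixed kernels, \citet{RW94} obtained the bias and variance of multivariate local least-squares fits conditionally on the design, including at the boundary, and the matrix calculations below follow theirs. Unconditional moments are known to be more delicate. \citet{Fan93} regularized the denominator of the LL smoother in order to compute them, and \citet{SG96} showed that the unconditional variance is infinite for compactly supported kernels. For one predictor, ridging and shrinkage were analyzed by \citet{HM97} and by \citet{CHT97}, who exploited the greater stability of kernels with unbounded support. For ordinary least squares, \citet{Mou22} derived negative moments of sample covariance matrices from a small-ball condition and expressed the risk through leverage scores. Related ideas are used here, in a setting where the weights range over many orders of magnitude. Finally, the quantity $nb^d$ also occurs in the fixed-design analysis of \citet{DGKKO25}, who assume that it diverges.

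\section{A local polynomial smoother based on Dirichlet kernels}\label{sec:2}

Fix integers $d\ge2$ and $p\ge1$, write $[d]=\{1,\dots,d\}$, and let $\Sd=\{\bs\in[0,1]^d:\|\bs\|_1\le1\}$. Each $\bs\in\Sd$ has a last barycentric coordinate $s_{d+1}=1-\|\bs\|_1$. The vertices of $\Sd$ are the standard basis vectors $\bb{v}_1,\dots,\bb{v}_d$ and $\bb{v}_{d+1}=\bb{0}$. The data satisfy
\[
Y_i=m(\bX_i)+\varepsilon_i,\qquad i\in[n],
\]
where $\bX_1,\dots,\bX_n$ are independent with density $f$ on $\Sd$. Given the design, the errors are centered and uncorrelated, and $\varepsilon_i$ has variance $\sigma^2(\bX_i)$.

For $\bs\in\Sd$ and $b>0$, put $\alpha_j=s_j/b+1$. The kernel is the $\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_{d+1})$ density
\[
\kappa_{\bs,b}(\bx)=\frac{\Gamma(1/b+d+1)}{\prod_{j=1}^{d+1}\Gamma(\alpha_j)}\prod_{j=1}^{d+1}x_j^{s_j/b}.
\]
Let $\mathcal{P}$ be the space of polynomials on $\R^d$ of degree at most $p$, let $q=\binom{d+p}{p}$ be its dimension, and let $\phi$ be the vector of its $q$ monomials, the constant being first. Minimizing $\sum_i\{Y_i-P(\bX_i)\}^2\kappa_{\bs,b}(\bX_i)$ over $P\in\mathcal{P}$ and evaluating the minimizer at $\bs$ gives
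\begin{equation}\label{eq:est}
\hat m_{n,b}(\bs)=\be_1^\top(\mathcal{X}_{\bs}^\top W_{\bs}\mathcal{X}_{\bs})^{-1}\mathcal{X}_{\bs}^\top W_{\bs}\bb{Y}.
\end{equation}
Here $\be_1=\phi(\bb{0})$, $\bb{Y}=(Y_1,\dots,Y_n)^\top$, the matrix $\mathcal{X}_{\bs}$ has rows $\phi(\bX_i-\bs)^\top$, and $W_{\bs}$ is diagonal with entries $\kappa_{\bs,b}(\bX_i)$. The inverse exists almost surely when $n\ge q$. The case $p=1$ is the LL smoother of \citet{GO24}. Degree zero would give the NW estimator $\hat m^{(\mathrm{NW})}_{n,b}(\bs)=\sum_iY_i\kappa_{\bs,b}(\bX_i)/\sum_i\kappa_{\bs,b}(\bX_i)$.

The safeguarded version of \eqref{eq:est} is
\begin{equation}\label{eq:safe}
\tilde m_{n,b}(\bs)=
\begin{cases}
\hat m_{n,b}(\bs)&\text{if }M_n(\bs)\le1,\\
\hat m^{(\mathrm{NW})}_{n,b}(\bs)&\text{otherwise},
\end{cases}
\qquad
M_n(\bs)=\kappa_{\bs,b}(\bs)\,\be_1^\top(\mathcal{X}_{\bs}^\top W_{\bs}\mathcal{X}_{\bs})^{-1}\be_1.
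\end{equation}
The condition $M_n(\bs)\le1$ says that an additional observation placed at $\bs$ would have leverage at most $1/2$. Discarding an ill-conditioned local fit is a familiar device; see, e.g., \citet{AT07}.

Throughout, $b=b(n)\to0$ and $n$ is taken large enough. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d,p,m,f,\sigma^2$ and on auxiliary parameters such as $k,\gamma,\eta$, but not on $n$, $b$ or $\bs$, unless $\bs$ is said to be fixed. The same applies to the constants implied by $\OO$ and $\asymp$. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $|E|$ for the volume of a set $E$.

\section{Results}\label{sec:3}

For $\bs\in\Sd$, choose $j_0\in[d+1]$ such that $s_{j_0}$ is maximal. The local sample size and the width of the kernel are measured by
\[
N(\bs)=nb^{d/2}\prod_{j\in[d+1]\setminus\{j_0\}}(s_j+b)^{1/2},\qquad r(\bs)=\{b(1-s_{j_0}+b)\}^{1/2}.
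\]
The equivalent kernel is $\kappa^*_{\bs,b}=Q\,\kappa_{\bs,b}$, where $Q$ is the unique element of $\mathcal{P}$ such that $\int_{\Sd} P\kappa^*_{\bs,b}=P(\bs)$ for all $P\in\mathcal{P}$. With $H_{\bs}(\by)=\sum_{\|\bb{k}\|_1=p+1}\partial^{\bb{k}}m(\bs)\,\by^{\bb{k}}/\bb{k}!$, set
\[
\beta_b(\bs)=\int_{\Sd}H_{\bs}(\bx-\bs)\,\kappa^*_{\bs,b}(\bx)\,\rd\bx,\qquad A^*_b(\bs)=\int_{\Sd}\kappa^*_{\bs,b}(\bx)^2\,\rd\bx.
\]
The following conditions will be used, the last one only for lower bounds.
\begin{enumerate}[label=(A\arabic*)]
\item $m\in C^{p+1}(\Sd)$, and $f$ and $\sigma^2$ are continuous on $\Sd$.
\item $f>0$ on $\Sd$.
\item $nb^{d/2}\to\infty$.
\item $\sigma^2>0$ at the vertices of $\Sd$.
\end{enumerate}
For $p=1$, Conditions (A1)--(A3) are those of \citet{GO24}, with Lipschitz continuity weakened to continuity. In the first result the sequence of estimation points is arbitrary, so the expansions are uniform over any subsets of $\Sd$ on which the infimum of $N$ diverges.

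\begin{proposition}\label{prop:1}
Assume (A1) and (A2). Let $\bs=\bs(n)$ be any sequence in $\Sd$ such that $N(\bs)\to\infty$. Then
\[
\Bias\{\hat m_{n,b}(\bs)\}=\beta_b(\bs)+\oo\{r(\bs)^{p+1}\},\qquad
\Var\{\hat m_{n,b}(\bs)\}=\frac{A^*_b(\bs)}{n}\left\{\frac{\sigma^2(\bs)}{f(\bs)}+\oo(1)\right\},
\]
where $\beta_b(\bs)=\OO\{r(\bs)^{p+1}\}$ and $A_b^*(\bs)/n\asymp1/N(\bs)$. Suppose further that $\sigma^2>0$ on $\Sd$ and that, given the design, the errors are independent with absolute moments of some order $2+\eta>2$ bounded by a constant. Then
\[
\frac{\hat m_{n,b}(\bs)-\EE\{\hat m_{n,b}(\bs)\}}{[\Var\{\hat m_{n,b}(\bs)\}]^{1/2}}\longrightarrow\mathcal{N}(0,1)\quad\text{in distribution}.
\]
\end{proposition}

For the LL smoother, both leading terms have a closed form that covers the interior, all faces and the transitions between them. Let $\Sigma_{\bs}=\mathrm{diag}(\bs)-\bs\bs^\top$ and
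\[
h_1(\bs)=\frac12\,\mathrm{tr}\{\Sigma_{\bs}\nabla^2m(\bs)\},\qquad
g(\bs)=\frac12\sum_{k,l=1}^{d+1}(1+\ind_{\{k=l\}})(\bb{v}_k-\bs)^\top\nabla^2m(\bs)(\bb{v}_l-\bs),
\]
\[
A_b(\bs)=\int_{\Sd}\kappa_{\bs,b}^2=\frac{\Gamma^2(1/b+d+1)}{\Gamma(2/b+d+1)}\prod_{j=1}^{d+1}\frac{\Gamma(2\alpha_j-1)}{\Gamma^2(\alpha_j)}.
\]

\begin{proposition}\label{prop:2}
Let $p=1$ and assume (A1). Uniformly in $\bs\in\Sd$,
\[
\beta_b(\bs)=b\,h_1(\bs)-b^2g(\bs)+\OO\{b\,r(\bs)^2\},\qquad A_b^*(\bs)=A_b(\bs)\{\rho_b(\bs)+\OO(b)\},
\]
where
\[
\rho_b(\bs)=\Bigg(1+\sum_{j=1}^{d+1}\frac1{2\alpha_j}\Bigg)^2+\sum_{j=1}^{d+1}\frac{2\alpha_j-1}{4\alpha_j^2}.
\]
\end{proposition}

\begin{remark}\label{rem:1}
At a fixed interior point, these leading terms agree with Proposition~1 of \citet{GO24}. Near the boundary they do not, because the mean of the kernel is then as far from $\bs$ as its standard deviation in some direction, so the fitted slope affects the intercept at first order. If $s_j/b\to\lambda_j<\infty$ for some $j$, the variance given there lacks the factor $\rho_b(\bs)$, whose lower limit exceeds $1$. If $\bs/b\to\bb{\lambda}\in[0,\infty)^d$ and $nb^d\to\infty$, the bias of the LL smoother is
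\begin{equation}\label{eq:vertexbias}
\frac{b^2}{2}\sum_{k,l=1}^d\{(\lambda_k-1)\ind_{\{k=l\}}-1\}\,\partial_k\partial_lm(\bb{0})+\oo(b^2),
\end{equation}
whereas the coefficient given there is $(\lambda_k+1)\ind_{\{k=l\}}+1$.

Proposition~\ref{prop:1} also holds for $p=0$, with the same proof (the polynomials in Lemma~\ref{lem:neg} are then $\pm1$, and Lemma~\ref{lem:remez} is not needed). In the setting of \eqref{eq:vertexbias}, the mean of the kernel is $\bs+b(1,\dots,1)^\top+\OO(b^2)$, so the NW bias is $b\sum_{k=1}^d\partial_km(\bb{0})+\oo(b)$. Near a vertex, the LL smoother therefore gains a factor $b$. This confirms the boundary advantage anticipated in Remark~1 of \citet{GO24}.
\end{remark}

To describe the MISE, let $K_p$ be the standard normal density on $\R^d$ multiplied by the element of $\mathcal{P}$ for which $\int PK_p=P(\bb{0})$ for all $P\in\mathcal{P}$. Define
\[
h_p(\bs)=\int_{\R^d}H_{\bs}(\Sigma_{\bs}^{1/2}\by)K_p(\by)\,\rd\by,\qquad
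\psi_p(\bs)=\prod_{j=1}^{d+1}s_j^{-1/2}\int_{\R^d}K_p^2,
\]
and put $\mathcal{B}=\int_{\Sd}h_p^2$ and $\mathcal{V}=\int_{\Sd}\psi_p\sigma^2/f$. By symmetry, $h_p$ vanishes when $p$ is even. For $p=1$, $K_1$ is the normal density, $h_1$ is as above, and $\int K_1^2=(4\pi)^{-d/2}$. The two-term expansion of $\MISE(\hat m_{n,b})=\int_{\Sd}\EE\{|\hat m_{n,b}(\bs)-m(\bs)|^2\}\,\rd\bs$ is the statement
\begin{equation}\label{eq:two}
\MISE=\frac{\mathcal{V}}{nb^{d/2}}+\mathcal{B}\,b^{p+1}+\oo\left(\frac1{nb^{d/2}}+b^{p+1}\right).
\end{equation}
For $p=1$, this is Proposition~2 of \citet{GO24}. Its validity turns out to depend on
\[
\Lambda_n=\frac{d-1}{2d}\left\{\frac{(d-1)!}{2f_*\,nb^d}\right\}^{1/(d-1)},\qquad f_*=\min_{j\in[d+1]}f(\bb{v}_j).
\]
The next proposition is the main result of the paper.

\begin{proposition}\label{prop:3}
Under (A1)--(A3),
\[
\MISE(\hat m_{n,b})=\frac{\mathcal{V}}{nb^{d/2}}+\mathcal{B}\,b^{p+1}+\Delta_n+\oo\left(\frac1{nb^{d/2}}+b^{p+1}\right),
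\]
where $0\le\Delta_n\le\MISE(\hat m_{n,b})$, and the following statements hold with $\chi=(2-1/p)^{d/(d-1)}$.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $N_0$ such that $\Delta_n=0$ whenever $nb^d\ge N_0$. In all cases, one has $\Delta_n=\OO[b^d\exp\{(\chi+\eta)\Lambda_n\}]$ for every $\eta>0$.
\item If (A4) holds and $nb^d\to0$, then $\Delta_n\ge b^d\exp[\{1-\oo(1)\}\Lambda_n]$.
\end{enumerate}
In particular, for the LL smoother in case (ii), $\Delta_n=b^d\exp[\{1+\oo(1)\}\Lambda_n]$.
\end{proposition}

Comparing $\Delta_n$ with the other two terms leads to the critical bandwidth
\[
b_*=\left[\frac{(d-1)!}{2f_*\,n}\left(\frac{d-1}{2d\mu\log n}\right)^{d-1}\right]^{1/d},\qquad\mu=\max\left(\frac12,\,1-\frac{p+1}{d}\right).
\]

\begin{corollary}\label{cor:1}
Assume (A1), (A2) and (A4).
\begin{enumerate}[label=(\roman*)]
\item Under (A3), $\hat m_{n,b}$ satisfies \eqref{eq:two} if $\liminf b/b_*>2-1/p$. If instead $\limsup b/b_*<1$, then $\MISE(\hat m_{n,b})/(n^{-1}b^{-d/2}+b^{p+1})\to\infty$.
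\item Let $b\asymp n^{-2/(d+2p+2)}$. If $d\le2p+2$, then \eqref{eq:two} holds. If $d>2p+2$, then the MISE tends to infinity and
\[
\log\MISE(\hat m_{n,b})\asymp n^{(d-2p-2)/\{(d-1)(d+2p+2)\}}.
\]
\item Let $d>2p+2$ and $\mathcal{B}>0$. For every sequence $b\to0$,
\[
\liminf_{n\to\infty}\frac{\MISE(\hat m_{n,b})}{\mathcal{B}\,b_*^{p+1}}\ge1.
\]
For $b=yb_*$ with $y>2-1/p$ fixed, this ratio tends to $y^{p+1}$.
\end{enumerate}
\end{corollary}

For the LL smoother, $2-1/p=1$, so the threshold in (i) is sharp, constant included. For every $d\ge2$, there are thus bandwidths satisfying (A3) for which \eqref{eq:two} is false. The rate $n^{-4/(d+4)}$ is reached when $d\le4$. When $d\ge5$ and $\mathcal{B}>0$, the smallest MISE attainable with $b\to0$ is asymptotically $\mathcal{B}\,b_*^2$.

The last result shows that the safeguard removes the third term at no first-order cost.

\begin{proposition}\label{prop:4}
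Under (A1)--(A3), the estimator $\tilde m_{n,b}$ satisfies \eqref{eq:two} for all $d\ge2$ and $p\ge1$. In particular, if $\mathcal{B}\mathcal{V}>0$ and $b=[d\,\mathcal{V}/\{(2p+2)\mathcal{B}n\}]^{2/(d+2p+2)}$, then
\[
\MISE(\tilde m_{n,b})\sim\left(1+\frac{2p+2}{d}\right)\mathcal{B}\,b^{p+1}\asymp n^{-(2p+2)/(d+2p+2)}.
\]
\end{proposition}

This is the optimal rate of \citet{Stone82} for smoothness $p+1$.

\section{Mathematical arguments}\label{sec:4}

The proofs share a system of local coordinates, which is set up first.

\subsection{Local coordinates}\label{sec:4.1}

A permutation of the barycentric coordinates is a volume-preserving affine map of $\Sd$. It preserves $\mathcal{P}$, the family of kernels and the assumptions. Given $\bs$, one may therefore suppose that $s_{d+1}$ is its largest coordinate. Then $s_{d+1}\ge1/(d+1)$, and $s_j\le1/2$ for $j\in[d]$. Write $N=N(\bs)$ and $r=r(\bs)$, and set
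\[
\delta_j=\{b(s_j+b)\}^{1/2},\qquad x_j=s_j+\delta_jz_j\quad(j\in[d]),\qquad\nu=\delta_1\cdots\delta_d.
\]
Let $\Omega$ and $\bZ_i$ be the images of $\Sd$ and $\bX_i$ under $\bx\mapsto\bz$. Functions of $\bx$ are also regarded as functions of $\bz$, so that $\bZ_i$ has density $\nu f$ on $\Omega$. For $b\le1/2$,
\[
N=n\nu,\qquad\nu\le b^{d/2}\le b,\qquad\|\bx-\bs\|\le r\|\bz\|,\qquad r^2\le2b.
\]
The normalized weight is
\[
w(\bx)=\frac{\kappa_{\bs,b}(\bx)}{\kappa_{\bs,b}(\bs)}=e^{-T(\bx)},\qquad T(\bx)=\frac1b\sum_{j=1}^{d+1}s_j\log\frac{s_j}{x_j},
\]
where terms with $s_j=0$ vanish. The function $T$ is convex and nonnegative, and $T(\bs)=0$. Put
\[
w_i=w(\bX_i),\qquad G_n=\sum_{i=1}^nw_i\phi(\bZ_i)\phi(\bZ_i)^\top,\qquad\ell_i=w_i\,\be_1^\top G_n^{-1}\phi(\bZ_i).
\]
Then $\hat m_{n,b}(\bs)=\sum_i\ell_iY_i$, and $\sum_i\ell_iP(\bX_i)=P(\bs)$ for $P\in\mathcal{P}$. The quantity in \eqref{eq:safe} satisfies
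\begin{equation}\label{eq:M}
M_n=\be_1^\top G_n^{-1}\be_1=\sum_{i=1}^n\frac{\ell_i^2}{w_i}=\max_{P\in\mathcal{P}\setminus\{0\}}\frac{P(\bs)^2}{\sum_{i=1}^nw_iP(\bX_i)^2}.
\end{equation}

Let $R$ be the difference between $m$ and its Taylor polynomial of degree $p$ at $\bs$, so that $|R|\le Cr^{p+1}\|\bz\|^{p+1}$. The conditional bias and variance of $\hat m_{n,b}(\bs)$ are
\[
B_n=\sum_{i=1}^n\ell_iR(\bX_i),\qquad V_n=\sum_{i=1}^n\ell_i^2\sigma^2(\bX_i).
\]
Its unconditional bias, variance and mean squared error (MSE) are $\EE(B_n)$, $\EE(V_n)+\Var(B_n)$ and $\EE(B_n^2+V_n)$, respectively.

Finally, if $|F(\bz)|\le C(1+\|\bz\|)^{-d-1}$ on $\Omega$, then $\EE|F(\bZ_1)|^k\le C\nu$ for each $k\ge1$. Rosenthal's inequality yields, for each $k\ge2$,
\begin{equation}\label{eq:ros}
\Bigg\|\sum_{i=1}^nF(\bZ_i)-N\int_\Omega Ff\,\rd\bz\Bigg\|_{L^k}\le C(1+N)^{1/2}.
\end{equation}
By Lemma~\ref{lem:kernel}(a), this applies to $w$ times any function of polynomial growth. It also shows that
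\begin{equation}\label{eq:S}
S_n=\sum_{i=1}^n(1+\|\bZ_i\|)^{-d-1}\quad\text{satisfies}\quad\|S_n\|_{L^k}\le C(1+N).
\end{equation}
From now on, $N_0\ge1$ denotes the threshold given by Lemma~\ref{lem:neg} for moments of order $8$.

\subsection{Proof of Proposition~\ref{prop:1}}

Let $\hat G=G_n/N$ and
\[
\hat U=\frac1N\sum_{i=1}^nw_i\phi(\bZ_i)\frac{R(\bX_i)}{r^{p+1}},\qquad
\hat W=\frac1N\sum_{i=1}^nw_i^2\sigma^2(\bX_i)\phi(\bZ_i)\phi(\bZ_i)^\top.
\]
Then $B_n=r^{p+1}\be_1^\top\hat G^{-1}\hat U$ and $NV_n=\be_1^\top\hat G^{-1}\hat W\hat G^{-1}\be_1$. Denote the means of $\hat G,\hat U,\hat W$ by $\bar G,\bar U,\bar W$, and put $\Phi_k=\int_\Omega w^k\phi(\bz)\phi(\bz)^\top\rd\bz$ for $k\in\{1,2\}$. All five are bounded, by Lemma~\ref{lem:kernel}(a). By Lemma~\ref{lem:kernel}(b) with $t=1$, the matrices $\bar G$, $\Phi_1$ and $\Phi_2$ have bounded inverses.

Suppose that $N\ge N_0$. By \eqref{eq:ros}, each of $\hat G,\hat U,\hat W$ is within $CN^{-1/2}$ of its mean in $L^8$. Since $\hat G^{-1}-\bar G^{-1}=\hat G^{-1}(\bar G-\hat G)\bar G^{-1}$, Lemma~\ref{lem:neg} gives $\|\hat G^{-1}-\bar G^{-1}\|_{L^4}\le CN^{-1/2}$. H\"older's inequality then yields
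\begin{equation}\label{eq:approx}
\big\|r^{-p-1}B_n-\be_1^\top\bar G^{-1}\bar U\big\|_{L^2}+\big\|NV_n-\be_1^\top\bar G^{-1}\bar W\bar G^{-1}\be_1\big\|_{L^1}\le CN^{-1/2}.
\end{equation}
In particular, whenever $N\ge N_0$,
\begin{equation}\label{eq:dense}
|\EE(B_n)|\le Cr^{p+1},\qquad\EE(V_n)\le C/N,\qquad\Var(B_n)\le Cr^{2p+2}/N.
\end{equation}

Let $\omega$ be a bounded modulus of continuity common to $f$, $f\sigma^2$ and the derivatives of $m$ of order $p+1$. Taylor's formula gives $|R(\bx)-H_{\bs}(\bx-\bs)|\le Cr^{p+1}\|\bz\|^{p+1}\omega(\sqrt{2b}\,\|\bz\|)$. By Lemma~\ref{lem:kernel}(a) and dominated convergence, uniformly in $\bs$,
\[
\bar G=f(\bs)\Phi_1+\oo(1),\qquad\bar W=f(\bs)\sigma^2(\bs)\Phi_2+\oo(1),
\]
\[
\bar U=f(\bs)\,r^{-p-1}\int_\Omega w\,\phi(\bz)H_{\bs}(\bx-\bs)\,\rd\bz+\oo(1).
\]
The defining property of the equivalent kernel shows that
\begin{equation}\label{eq:equiv}
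\kappa^*_{\bs,b}(\bx)=\nu^{-1}w(\bx)\,\be_1^\top\Phi_1^{-1}\phi(\bz).
\end{equation}
Hence $\beta_b(\bs)=\OO(r^{p+1})$, $\nu A_b^*(\bs)=\be_1^\top\Phi_1^{-1}\Phi_2\Phi_1^{-1}\be_1\asymp1$, and
\[
\be_1^\top\bar G^{-1}\bar U=\frac{\beta_b(\bs)}{r^{p+1}}+\oo(1),\qquad
\be_1^\top\bar G^{-1}\bar W\bar G^{-1}\be_1=\nu A^*_b(\bs)\frac{\sigma^2(\bs)}{f(\bs)}+\oo(1).
\]
Together with \eqref{eq:approx} and \eqref{eq:dense}, this proves both expansions when $N\to\infty$.

Now impose the additional hypotheses. By \eqref{eq:approx} and \eqref{eq:dense}, $V_n/\Var\{\hat m_{n,b}(\bs)\}\to1$ in probability, this variance is of order $1/N$, and $B_n-\EE(B_n)=\oo_{\PP}(N^{-1/2})$. Moreover, $\max_i|\ell_i|\le C\|\hat G^{-1}\|/N=\OO_{\PP}(1/N)$. The conditional Lyapunov ratio of $\sum_i\ell_i\varepsilon_i$ is thus at most
\[
C\,V_n^{-1-\eta/2}\sum_{i=1}^n|\ell_i|^{2+\eta}\le C\,\big(\max_i|\ell_i|/V_n^{1/2}\big)^\eta=\OO_{\PP}(N^{-\eta/2}).
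\]
It follows that the conditional distribution function of $V_n^{-1/2}\sum_i\ell_i\varepsilon_i$ converges in probability to the standard normal one. Taking expectations and applying Slutsky's lemma completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:2}}

Let $a=\sum_j\alpha_j=1/b+d+1$ and $t=b(a+1)$, so that $1+(d+1)t=(d+2)ab$. For $j\in[d+1]$, the function $\kappa_j=(ax_j/\alpha_j)\kappa_{\bs,b}$ is the Dirichlet density in which $\alpha_j$ is replaced by $\alpha_j+1$. Consider
\[
Q(\bx)=1+t\Bigg(d+1-\sum_{j=1}^{d+1}\frac{ax_j}{\alpha_j}\Bigg),\qquad Q\,\kappa_{\bs,b}=(d+2)ab\,\kappa_{\bs,b}-t\sum_{j=1}^{d+1}\kappa_j.
\]
The last function integrates to $1$, and its integral against $x_k$ is $(d+2)b\alpha_k-b\{(d+1)\alpha_k+1\}=s_k$. It is therefore equal to $\kappa^*_{\bs,b}$.

Take $k,l\in[d]$ and write $\iota=\ind_{\{k=l\}}$. The formula for the second moments of a Dirichlet distribution gives
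\[
\int_{\Sd}x_kx_l\,\kappa^*_{\bs,b}(\bx)\,\rd\bx=\frac{b(a+d+3)}{(a+1)(a+2)}\,\alpha_k(\alpha_l+\iota)-\frac{b}{a+2}\,(\alpha_k+\alpha_l+2\iota).
\]
The two fractions are $b^2\{1-b+\OO(b^2)\}$ and $b^2\{1+\OO(b)\}$. As $b\alpha_k=s_k+b$, subtracting $s_ks_l$ leaves
\[
\int_{\Sd}(x_k-s_k)(x_l-s_l)\,\kappa^*_{\bs,b}(\bx)\,\rd\bx=b(\iota s_k-s_ks_l)-b^2(1+\iota)+\OO\{b^2(s_k+s_l+b)\}.
\]
When $s_{d+1}$ is maximal, $b^2(\|\bs\|_1+b)=br^2$. Also, $g(\bs)=\frac12\sum_{k,l\in[d]}(1+\ind_{\{k=l\}})\partial_k\partial_lm(\bs)+\OO(\|\bs\|_1)$. This proves the formula for $\beta_b$ in that case. The general case follows because $g$ and $h_1$ are defined symmetrically in the vertices; indeed, $\Sigma_{\bs}=\sum_{k=1}^{d+1}s_k(\bb{v}_k-\bs)(\bb{v}_k-\bs)^\top$.

Next, $A_b^*(\bs)=A_b(\bs)\,\EE\{Q(\bb{\xi})^2\}$, where $\bb{\xi}$ is Dirichlet with parameters $2\alpha_j-1$, whose sum is $a'=2a-d-1$. For $\zeta=\sum_ja\xi_j/\alpha_j$, one finds
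\begin{align*}
\EE(\zeta)&=\frac a{a'}\sum_j\left(2-\frac1{\alpha_j}\right)=d+1-\sum_j\frac1{2\alpha_j}+\OO(b),\\
\Var(\zeta)&=\frac1{a'+1}\Bigg[\frac{a^2}{a'}\sum_j\frac{2\alpha_j-1}{\alpha_j^2}-\{\EE(\zeta)\}^2\Bigg]=\sum_j\frac{2\alpha_j-1}{4\alpha_j^2}+\OO(b).
\end{align*}
Since $Q(\bb{\xi})=1+t(d+1-\zeta)$ and $t=1+\OO(b)$, it follows that $\EE\{Q(\bb{\xi})^2\}=\rho_b(\bs)+\OO(b)$. \qed

\subsection{Proof of Proposition~\ref{prop:3}}

Write $\theta=nb^d$ and $a_n=f_*\theta/d!$. Elementary calculus shows that, for $x,y>0$,
\begin{equation}\label{eq:max}
\max_{L\ge0}\,(xL-ya_nL^d)=(2x)^{d/(d-1)}y^{-1/(d-1)}\Lambda_n.
\end{equation}
For $x=1/2$ and $y=1$, the maximum is reached at $L_n=2d\Lambda_n/(d-1)$. Define
\[
\mathcal{D}_n=\{\bs\in\Sd:N(\bs)<N_0\},\qquad\Delta_n=\int_{\mathcal{D}_n}\MSE\{\hat m_{n,b}(\bs)\}\,\rd\bs.
\]
Because $N(\bs)=\theta\prod_{j\ne j_0}(1+s_j/b)^{1/2}$, the set $\mathcal{D}_n$ is empty if $\theta\ge N_0$. Otherwise, its points satisfy $s_j\le b(N_0/\theta)^2$ for all $j\ne j_0$, whence
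\begin{equation}\label{eq:vol}
|\mathcal{D}_n|\le Cb^d\theta^{-2d}.
\end{equation}
Step~1 below treats the complement of $\mathcal{D}_n$. Steps~2--4 prove (i), and Step~5 proves (ii).

\medskip
\noindent\emph{Step 1: The complement of $\mathcal{D}_n$.}
Fix $\bs$ in the interior of $\Sd$. Then $N(\bs)\to\infty$ by (A3). Recall that $\det\Sigma_{\bs}=\prod_{j=1}^{d+1}s_j$ and that $\Sigma_{\bs}^{-1}$ has entries $\ind_{\{k=l\}}/s_k+1/s_{d+1}$. The latter matrix is the Hessian of $bT$ at its minimum $\bs$. With $\bx=\bs+(b\Sigma_{\bs})^{1/2}\by$, one therefore has $w\to e^{-\|\by\|^2/2}$ pointwise, and $w\le Ce^{-c\|\by\|}$ by Lemma~\ref{lem:kernel}(a). Writing \eqref{eq:equiv} in the coordinates $\by$ and using dominated convergence, one sees that $\det(b\Sigma_{\bs})^{1/2}\kappa^*_{\bs,b}(\bx)$ tends to $K_p(\by)$ and is bounded in absolute value by $Ce^{-c\|\by\|}$. Consequently,
\[
b^{-(p+1)/2}\beta_b(\bs)\to h_p(\bs),\qquad b^{d/2}A_b^*(\bs)\to\psi_p(\bs).
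\]
Outside $\mathcal{D}_n$, \eqref{eq:dense} bounds the squared bias by $Cb^{p+1}$ and the variance by $C/N(\bs)$, uniformly in $\bs$. In addition,
\begin{equation}\label{eq:dom}
\frac{nb^{d/2}}{N(\bs)}\le\prod_{j=1}^{d+1}s_j^{-1/2},
\end{equation}
which is integrable on $\Sd$. Proposition~\ref{prop:1} and dominated convergence give
\begin{equation}\label{eq:main}
\int_{\Sd\setminus\mathcal{D}_n}\MSE\{\hat m_{n,b}(\bs)\}\,\rd\bs=\frac{\mathcal{V}+\oo(1)}{nb^{d/2}}+\{\mathcal{B}+\oo(1)\}\,b^{p+1}.
\end{equation}

\medskip
\noindent\emph{Step 2: Leaving one point out.}
Let $\bs\in\mathcal{D}_n$, and let $G_{n-1}$, $M_{n-1}$ and $S_{n-1}$ be computed from the first $n-1$ design points, with the same $b$. This step shows that, for $1-1/(2p)<\gamma<1$,
\begin{equation}\label{eq:loo}
\MSE\{\hat m_{n,b}(\bs)\}\le C\{1+\EE(M_{n-1}^\gamma)\}.
\end{equation}
Choose $\gamma'$ with $1-1/(2p)<\gamma'<\gamma$. The polynomial $P(\bz)=\be_1^\top G_{n-1}^{-1}\phi(\bz)/M_{n-1}$ satisfies $P(\bb{0})=1$, and $\phi^\top G_{n-1}^{-1}\phi\ge M_{n-1}P^2$ by the Cauchy--Schwarz inequality. The Sherman--Morrison formula gives
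\[
|\ell_n|=\frac{w_nM_{n-1}|P(\bZ_n)|}{1+w_n\phi(\bZ_n)^\top G_{n-1}^{-1}\phi(\bZ_n)}\le\frac1{|P(\bZ_n)|}\times\frac{y}{1+y},\qquad y=w_nM_{n-1}P(\bZ_n)^2.
\]
As $\{y/(1+y)\}^2\le y^{\gamma'}$, one has $\ell_n^2\le(w_nM_{n-1})^{\gamma'}|P(\bZ_n)|^{2\gamma'-2}$.

Since $2-2\gamma'<1/p$ and $P(\bb{0})=1$, Lemma~\ref{lem:remez} implies that $\int_{[-t,t]^d}|P|^{2\gamma'-2}\le Ct^d$ for all $t>0$, with $C$ independent of $P$. Put $J(\bz)=(1+\|\bz\|)^{2p+d+3}$. Summing over the shells $t-1\le\|\bz\|_\infty<t$, $t\in\{1,2,\dots\}$, and using Lemma~\ref{lem:kernel}(a), one gets $\int_\Omega Jw^{\gamma'}|P|^{2\gamma'-2}\le C$. Because $n\nu=N<N_0$, it follows that
\[
n\,\EE\{\ell_n^2J(\bZ_n)\mid\bX_1,\dots,\bX_{n-1}\}\le CM_{n-1}^{\gamma'}.
\]
Now $R^2/J\le C(1+\|\bz\|)^{-d-1}$, so the Cauchy--Schwarz inequality gives $B_n^2+V_n\le C(1+S_n)\sum_i\ell_i^2J(\bZ_i)$. By exchangeability and the bound $S_n\le1+S_{n-1}$,
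\[
\EE(B_n^2+V_n)\le Cn\,\EE\{(2+S_{n-1})\,\ell_n^2J(\bZ_n)\}\le C\,\EE\{(2+S_{n-1})M_{n-1}^{\gamma'}\}.
\]
H\"older's inequality and \eqref{eq:S} yield \eqref{eq:loo}.

\medskip
\noindent\emph{Step 3: Reduction to an order statistic.}
Let $k=(2p+1)q$, and let $\tau$ be the $(k+1)$th smallest of $T(\bX_1),\dots,T(\bX_{n-1})$. These variables have a continuous distribution, as $T$ is analytic and nonconstant in the interior of $\Sd$. Condition on $\tau$ and on the set of the $k$ indices for which $T(\bX_i)<\tau$. The corresponding points are then independent, with density proportional to $f$ on the convex body $K=\{T\le\tau\}$. This density is at most $C/|K|$, and $\bs\in K$.

Split these points, in the order of their indices, into $2p+1$ groups of size $q$. Within a group, Lagrange interpolation gives $P(\bs)=\sum_ic_iP(\bX_i)$ for all $P\in\mathcal{P}$. Here $c_i=P_i(\bs)/P_i(\bX_i)$, where $P_i\in\mathcal{P}\setminus\{0\}$ vanishes at the other $q-1$ points of the group and depends only on them. As $|P_i(\bs)|\le\sup_K|P_i|$, Lemma~\ref{lem:remez} shows that $|c_i|>t$ with conditional probability at most $Ct^{-1/p}$. Thus $\sum_ic_i^2>t$ with conditional probability at most $Ct^{-1/(2p)}$.

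Let $U$ be the smallest value of $\sum_ic_i^2$ among the $2p+1$ groups. By independence, its conditional tail is at most $Ct^{-1-1/(2p)}$, so its conditional mean is at most $C$. On $K$, one has $w\ge e^{-\tau}$. Hence \eqref{eq:M} and the Cauchy--Schwarz inequality give $M_{n-1}\le e^\tau U$, and
\begin{equation}\label{eq:order}
\EE(M_{n-1}^\gamma)\le C\,\EE(e^{\gamma\tau}).
\end{equation}

\medskip
\noindent\emph{Step 4: The upper bound.}
Fix $\eta\in(0,1/3)$. For $L>0$, write $F=\PP\{T(\bX_1)\le L\}$. The inequality $e^F\le1/(1-F)$ shows that, for $n\ge(k+1)/\eta$,
\[
\PP(\tau>L)\le\sum_{j=0}^k\frac{(nF)^j}{j!}(1-F)^{n-1-k}\le\eta^{-k}e^{\eta nF}(1-F)^{n-1-k}\le\eta^{-k}(1-F)^{(1-2\eta)n}.
\]
Lemma~\ref{lem:void} with $t=bL$ then gives
\[
\EE(e^{\gamma\tau})\le1+C\int_0^\infty e^{\gamma L-(1-3\eta)a_nL^d}\,\rd L+C\int_0^\infty e^{\gamma L-cnbL}\,\rd L.
\]
The last integral is bounded because $nb\ge nb^{d/2}\to\infty$. After factoring $e^{-\eta L}$ out of the integrand, one sees from \eqref{eq:max} that the first integral is at most
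\[
\eta^{-1}\exp\big\{(2\gamma+2\eta)^{d/(d-1)}(1-3\eta)^{-1/(d-1)}\Lambda_n\big\}.
\]
The coefficient of $\Lambda_n$ tends to $\chi$ as $\gamma\downarrow1-1/(2p)$ and $\eta\downarrow0$. Combine this bound with \eqref{eq:loo}, \eqref{eq:order} and \eqref{eq:vol}. The factor $\theta^{-2d}$ is a constant times a power of $\Lambda_n$, so it is at most $Ce^{\eta\Lambda_n}$. This proves (i).

\medskip
\noindent\emph{Step 5: The lower bound.}
Label the vertices so that $f(\bb{0})=f_*$. Assume (A4) and $\theta\to0$, and let $L=L(n)$ satisfy $L\to\infty$ and $bL\to0$. It will be shown, without using (A3), that uniformly in $\bs\in[0,b/2]^d$,
\begin{equation}\label{eq:lower}
\EE(V_n)\ge c\,\theta^qL^{-d-p}\exp\big[L/2-\{1+\oo(1)\}a_nL^d\big].
\end{equation}
The designs responsible have $q$ points close to the vertex, in a nearly degenerate position, and no other point nearby.

Put $\bu=\bx/b$ and $\bb{\lambda}=\bs/b\in[0,1/2]^d$. The inequality $y\le e^{y-1}$, applied to $x_{d+1}/s_{d+1}$, gives
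\begin{equation}\label{eq:wv}
w\le e^{\|\bb{\lambda}\|_1-\|\bu\|_1}\prod_{j=1}^d(u_j/\lambda_j)^{\lambda_j}\le C(1+\|\bu\|_1)^de^{-\|\bu\|_1},
\end{equation}
where factors with $\lambda_j=0$ equal $1$. By \eqref{eq:kl} in the Appendix, $w\ge c$ for $\bu\in[1/2,p+2]^d$.

Let $D(\bu_1,\dots,\bu_q)=\det\{\phi(\bu_1),\dots,\phi(\bu_q)\}$. Consider the $q$ points $(1+k_1,\dots,1+k_d)$, where the $k_j$ are nonnegative integers with sum at most $p$. It is classical that no nonzero element of $\mathcal{P}$ vanishes at all of them; see, e.g., \citet{CY77}. Remove $(1+p,1,\dots,1)$ and call the remaining points $\bu_1^\circ,\dots,\bu_{q-1}^\circ$. The elements of $\mathcal{P}$ that vanish there are the multiples of $\by\mapsto(y_1-1)\cdots(y_1-p)$, and $\by\mapsto D(\bu^\circ_1,\dots,\bu^\circ_{q-1},\by)$ is a nonzero such multiple.

Set $\bu_q^\circ=(1,\dots,1)$. At $(\bu_1^\circ,\dots,\bu_q^\circ)$, the function $D$ vanishes and has a nonzero gradient. By continuity, this point has a neighborhood $\mathcal{U}\subset[1/2,p+2]^{dq}$ on which
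\[
|D(\bu_1,\dots,\bu_{q-1},\bb{\lambda})|\ge c\quad\text{for all }\bb{\lambda}\in[0,1/2]^d.
\]
Using $D$ as one of the local coordinates, one sees that $\mathcal{U}_\epsilon=\mathcal{U}\cap\{\epsilon\le|D|\le2\epsilon\}$ has volume at least $c\epsilon$ for small $\epsilon>0$.

Take $\epsilon=L^{d+p}e^{-L/2}$, write $\bu_i=\bX_i/b$, and let $E$ be the event that $(\bu_1,\dots,\bu_q)\in\mathcal{U}_\epsilon$ and $\|\bu_i\|_1>L$ for all $i>q$. Since $bL\to0$, one has $\PP(\|\bu_1\|_1\le L)\sim f_*(bL)^d/d!\to0$, and hence
\[
\PP(E)\ge c\,b^{dq}\epsilon\exp\big[-\{1+\oo(1)\}a_nL^d\big].
\]
Let $G'$ and $G''$ be the sums of $w_i\phi(\bu_i)\phi(\bu_i)^\top$ over $i\le q$ and $i>q$, respectively. On $E$, the trace of $G'$ is bounded and $\det G'\ge c\epsilon^2$, so its smallest eigenvalue is at least $c\epsilon^2$. By \eqref{eq:wv},
\[
\EE(\mathrm{tr}\,G''\mid E)\le C\theta\int_L^\infty y^{2d+2p-1}e^{-y}\,\rd y\le C\theta\epsilon^2.
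\]
As $\theta\to0$, Markov's inequality shows that, given $E$, the matrix $G'-G''$ is positive semidefinite with probability at least $1/2$. When this occurs, put $\ba=(G'+G'')^{-1}\phi(\bb{\lambda})$. The weights of the smoother do not depend on the basis of $\mathcal{P}$, so $\ell_i=w_i\ba^\top\phi(\bu_i)$, and
\[
\sum_{i=1}^q\frac{\ell_i^2}{w_i}=\ba^\top G'\ba\ge\frac12\,\phi(\bb{\lambda})^\top(G'+G'')^{-1}\phi(\bb{\lambda})\ge\frac14\,\phi(\bb{\lambda})^\top(G')^{-1}\phi(\bb{\lambda})\ge\frac c{\epsilon^2}.
\]
The last inequality is the variational formula in \eqref{eq:M}, applied to the first $q$ points and the polynomial $D(\bu_1,\dots,\bu_{q-1},\cdot)$. By (A4) and the bound $w_i\ge c$ for $i\le q$, it follows that $V_n\ge c/\epsilon^2$.

The $\binom nq$ events obtained by giving the role of $\{1,\dots,q\}$ to each set of $q$ indices are disjoint once $L>d(p+2)$. Therefore $\EE(V_n)\ge c\binom nq\PP(E)/\epsilon^2$, which proves \eqref{eq:lower}.

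Under (A3), one may take $L=L_n$, because $L_n\to\infty$ and $(bL_n)^{d-1}\asymp1/(nb)\to0$. By \eqref{eq:max}, the right-hand side of \eqref{eq:lower} is then $\exp[\{1-\oo(1)\}\Lambda_n]$. On $[0,b/2]^d$, one has $N\le2^d\theta$, so this cube lies in $\mathcal{D}_n$ for large $n$. Integrating over it proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:1}}

The definition of $b_*$ amounts to
\begin{equation}\label{eq:Lam}
\Lambda_n=(b_*/b)^{d/(d-1)}\mu\log n.
\end{equation}
For (i), only indices with $\theta<N_0$ matter, as $\Delta_n=0$ for the others. For these indices, the ratio
\[
\frac{b^d}{n^{-1}b^{-d/2}+b^{p+1}}\asymp\min\big\{\theta^{3/2}n^{-1/2},\,(\theta/n)^{1-(p+1)/d}\big\}
\]
lies between $cn^{-\mu}e^{-\eta\Lambda_n}$ and $Cn^{-\mu}e^{\eta\Lambda_n}$, for any fixed $\eta>0$. If $\liminf b/b_*>2-1/p$, then \eqref{eq:Lam} gives $\limsup\chi\Lambda_n/\log n<\mu$, and $\Delta_n$ is negligible by Proposition~\ref{prop:3}(i). If $\limsup b/b_*<1$, then $\theta\to0$ and $\liminf\Lambda_n/\log n>\mu$, and Proposition~\ref{prop:3}(ii) gives the divergence.

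In (ii), (A3) holds and $\theta\asymp n^{(2p+2-d)/(d+2p+2)}$. If $d\le2p+2$, then $b/b_*\to\infty$ and (i) applies. Otherwise, $\Lambda_n$ has the order of the stated power of $n$, and Proposition~\ref{prop:3} gives $\log\MISE(\hat m_{n,b})\asymp\Lambda_n$.

In (iii), $\mu=1-(p+1)/d>1/2$. Whenever $\liminf b/b_*>0$, Condition (A3) holds and $n^{-1}b^{-d/2}=\oo(b^{p+1})$. The assertion about $b=yb_*$ thus follows from (i). For the lower bound, pass to a subsequence along which $b/b_*$ and $nb^{d/2}$ converge in $[0,\infty]$. There are three cases.
\begin{itemize}
\item If $\lim b/b_*\ge1$, the bound follows from Proposition~\ref{prop:3}, since $\Delta_n\ge0$.
\item If $\lim b/b_*<1$ and $nb^{d/2}\to\infty$, then Proposition~\ref{prop:3}(ii), the identity $b^d=\theta/n$ and \eqref{eq:Lam} give $\Delta_n\ge n^{\mu-1+\eta}$ for some $\eta>0$, whereas $b_*^{p+1}=\OO(n^{\mu-1})$.
\item If $nb^{d/2}$ is bounded, then $\theta=\OO(1/n)$. Apply \eqref{eq:lower} with $L=\theta^{-1/d}\ge cn^{1/d}$, for which $bL=n^{-1/d}$ and $a_nL^d$ is constant. This gives $\MISE(\hat m_{n,b})\ge cn^{-1}L^{-C}e^{L/2}\to\infty$. \qed
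\end{itemize}

\subsection{Proof of Proposition~\ref{prop:4}}

By \eqref{eq:M} and Lemma~\ref{lem:kernel}(a), $V_n\le CM_n$ and $B_n^2\le M_n\sum_iw_iR(\bX_i)^2\le CM_nS_n$. The conditional MSE of $\hat m_{n,b}(\bs)$ is thus at most $CM_n(1+S_n)$. That of the NW estimator is at most $C$, since its weights are nonnegative and sum to $1$. For $\bs\in\mathcal{D}_n$, \eqref{eq:safe} and \eqref{eq:S} therefore give
\[
\MSE\{\tilde m_{n,b}(\bs)\}\le C\{1+\EE(S_n)\}\le C\le CN_0/N.
\]
For $\bs\notin\mathcal{D}_n$, Lemma~\ref{lem:neg} gives $\|M_n\|_{L^8}\le C/N$. The two estimators differ only when $M_n>1$, so
\[
\EE\{|\tilde m_{n,b}(\bs)-\hat m_{n,b}(\bs)|^2\}\le C\,\EE\{M_n^3(1+S_n)\}\le C\|M_n\|_{L^6}^3\|1+S_n\|_{L^2}\le C/N^2.
\]
Consequently,
\[
\int_{\mathcal{D}_n}\MSE\{\tilde m_{n,b}(\bs)\}\,\rd\bs+\int_{\Sd\setminus\mathcal{D}_n}\EE\{|\tilde m_{n,b}(\bs)-\hat m_{n,b}(\bs)|^2\}\,\rd\bs\le C\int_{\Sd}\frac{\min\{1,1/N(\bs)\}}{N(\bs)}\,\rd\bs.
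\]
By \eqref{eq:dom} and dominated convergence, the right-hand side is $\oo(n^{-1}b^{-d/2})$. Expansion \eqref{eq:two} follows from \eqref{eq:main} and the triangle inequality in $L^2$. The last assertion is obtained by substitution. \qed

\section{Conclusion and outlook}\label{sec:5}

The risk of a local polynomial smoother with Dirichlet kernel is governed by the local sample size $N(\bs)$. Where it diverges, the unconditional bias and variance are those of the equivalent kernel, up to and including the boundary. Where it is small, nearly degenerate designs add a term to the MISE, which prevents the classical bandwidth from being used when $d>2p+2$. The safeguard \eqref{eq:safe} eliminates this term.

Two questions are left open. First, for $p\ge2$ the critical bandwidth is located only between $b_*$ and $(2-1/p)b_*$. The gap comes from applying Lemma~\ref{lem:remez} to a worst-case polynomial in Step~2 of the proof of Proposition~\ref{prop:3}. Second, the results are asymptotic, and the divergence in Corollary~\ref{cor:1}(ii) can be slow: for $p=1$ and $d=5$, the logarithm of the MISE grows like $n^{1/36}$. Its effect at moderate sample sizes has not been assessed here.

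\section*{Appendix: Technical results}

The first lemma is the multivariate Remez inequality of \citet{BG73}.

\begin{lemma}\label{lem:remez}
Let $K\subset\R^d$ be a convex body and $P\in\mathcal{P}\setminus\{0\}$. For every measurable $E\subseteq K$ with $|E|>0$, one has $\sup_K|P|\le(4d|K|/|E|)^p\sup_E|P|$. Hence, for all $\epsilon>0$,
\[
\big|\{\bx\in K:|P(\bx)|\le\epsilon\sup\nolimits_K|P|\}\big|\le4d\,\epsilon^{1/p}|K|.
\]
\end{lemma}

The remaining lemmas use the notation of Section~\ref{sec:4.1}. They hold uniformly in $\bs\in\Sd$ for all sufficiently small $b$. The second lemma describes the shape of the kernel.

\begin{lemma}\label{lem:kernel}
Let $c_0=1/\{4d(d+1)\}$.
\begin{enumerate}[label=(\alph*)]
\item On $\Omega$, one has $w\le\min\{1,\,e^{(d-\|\bz\|_1)/2}\}$.
\item If $1\le t\le c_0b^{-1/2}$, then $[t,2t]^d\subset\Omega$ and $T\le Ct^2$ on this cube.
\item For all $L\ge0$, $\PP\{T(\bX_1)>L\}\le Ce^{-bL}$.
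\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=\sum_{j=1}^{d+1}T_j$, where $bT_j=x_j-s_j+s_j\log(s_j/x_j)=\int_{s_j}^{x_j}(y-s_j)y^{-1}\rd y$. The integral form and the inequality $\log y\le y-1$ give, for $x_j>0$,
\begin{equation}\label{eq:kl}
\frac{(x_j-s_j)^2}{2b\max(x_j,s_j)}\le T_j\le\frac{(x_j-s_j)^2}{b\,x_j}.
\end{equation}
For $j\in[d]$, one has $b\le\delta_j\le s_j+b$, so $\max(x_j,s_j)\le(s_j+b)(1+|z_j|)$. Thus $T_j\ge z_j^2/\{2(1+|z_j|)\}\ge(|z_j|-1)/2$, which proves (a).

On the cube in (b), $x_j\ge s_j+b$ for $j\in[d]$, so $T_j\le z_j^2\le4t^2$. Also, $0\le s_{d+1}-x_{d+1}\le2dt\sqrt b\le1/\{2(d+1)\}$. Hence $x_{d+1}\ge1/\{2(d+1)\}$ and $T_{d+1}\le Ct^2$.

Finally, $bT\le-\log\min_{j\in[d+1]}x_j$, and (c) follows because $f$ is bounded.
\end{proof}

The third lemma is what allows expectations to be taken without regularizing the smoother. It uses the assumption $d\ge2$.

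\begin{lemma}\label{lem:neg}
Assume (A1) and (A2). For each integer $k\ge1$, there are constants $N_k\ge1$ and $C$ such that $\EE\{\|(G_n/N)^{-1}\|^k\}\le C$ whenever $N\ge N_k$.
\end{lemma}

\begin{proof}
Let $P=\ba^\top\phi$ with $\|\ba\|=1$, and put $W=w_1P(\bZ_1)^2$. The main step is to show that
\begin{equation}\label{eq:laplace}
\EE(e^{-uW})\le(1+u)^{-c\nu}\quad\text{for all }u\ge0.
\end{equation}
For $t\ge1$, the coefficient vector of $P(t\,\cdot)$ has norm at least $1$. By equivalence of norms on $\mathcal{P}$, $\sup_{[t,2t]^d}|P|\ge c$. By Lemma~\ref{lem:remez}, $|P|\ge c$ on at least half of this cube. Lemma~\ref{lem:kernel}(b) then provides a constant $C_1\ge1$ such that
\begin{equation}\label{eq:small}
\PP(W\ge e^{-C_1t^2})\ge c\nu t^d\ge c\nu t^2,\qquad1\le t\le c_0b^{-1/2}.
\end{equation}
Next, Lemma~\ref{lem:kernel}(c) and Lemma~\ref{lem:remez} with $K=\Omega$ show that, for $u\ge1$, $b\le1/(2p)$ and some $C_2\ge2$,
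\[
\EE(e^{-uW})\le e^{-u^{1/3}}+\PP(w_1<u^{-1/3})+\PP\{P(\bZ_1)^2<u^{-1/3}\}\le C_2u^{-b/3}.
\]
If $u\ge C_2^{6/b}$, this is at most $u^{-b/6}\le(1+u)^{-\nu/12}$, because $\nu\le b$.

If $e^{C_1}\le u\le C_2^{6/b}$, use \eqref{eq:small} with $t^2=\min\{(\log u)/C_1,\,c_0^2/b\}$. Then $t\ge1$, $t^2\ge c\log(1+u)$, and $uW\ge1$ on the event in \eqref{eq:small}. Therefore $1-\EE(e^{-uW})\ge c\nu\log(1+u)$. If $u\le e^{C_1}$, the choice $t=1$ gives $1-\EE(e^{-uW})\ge c\nu u\ge c\nu\log(1+u)$. As $1-y\le e^{-y}$, \eqref{eq:laplace} holds in all cases.

By independence, \eqref{eq:laplace} implies that $\EE\{\exp(-\ba^\top\hat G\ba)\}\le(1+\|\ba\|^2/N)^{-cN}$ for all $\ba\in\R^q$, where $\hat G=G_n/N$. For an integer $l\ge1$, the Gaussian integral formula reads
\[
(\det\hat G)^{-l/2}=\pi^{-lq/2}\int_{\R^{lq}}\exp\Bigg(-\sum_{j=1}^l\ba_j^\top\hat G\ba_j\Bigg)\rd\ba_1\cdots\rd\ba_l.
\]
Keeping only the summand with the largest $\|\ba_j\|$ and taking expectations, one finds
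\[
\EE\{(\det\hat G)^{-l/2}\}\le\int_{\R^{lq}}\left(1+\frac{\|\by\|^2}{lN}\right)^{-cN}\rd\by.
\]
The integrand is nonincreasing in $N$ and is integrable once $2cN>lq$. The left-hand side is thus bounded for $N\ge lq/c$. Finally, $\|\hat G^{-1}\|\le(\mathrm{tr}\,\hat G)^{q-1}/\det\hat G$, and each moment of $\mathrm{tr}\,\hat G$ is bounded for $N\ge1$ by \eqref{eq:ros}. The Cauchy--Schwarz inequality, with $l=4k$, completes the proof.
\end{proof}

The last lemma shows that, to first order, the sublevel sets of $T$ have the least probability when $\bs$ is a vertex. Note that $bT$ does not depend on $b$.

\begin{lemma}\label{lem:void}
Assume (A1) and (A2). For each $\eta\in(0,1)$, there are $t_0,c>0$ such that, for all $\bs\in\Sd$,
\[
-\log\PP\{bT(\bX_1)>t\}\ge
\begin{cases}
(1-\eta)f_*t^d/d!&\text{if }0<t\le t_0,\\
ct&\text{if }t>t_0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $K=\{bT\le t\}$. For the first bound, it suffices to show that $\PP(\bX_1\in K)\ge(1-\eta)f_*t^d/d!$. The convex set $K$ contains the simplex $K'=e^{-t}\bs+(1-e^{-t})\Sd$, because the points of $K'$ satisfy $x_j\ge e^{-t}s_j$ for all $j\in[d+1]$. The volume of $K'$ is $(1-e^{-t})^d/d!$. Choose $\epsilon>0$ such that $f\ge(1-\eta/2)f_*$ on $\Sd\cap[0,2\epsilon]^d$ for every labeling of the vertices.

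If $s_j\le\epsilon$ for all $j\in[d]$, then $K'\subset[0,2\epsilon]^d$ for $t\le\epsilon$, and the claim follows for small $t$. Otherwise, $s_j>\epsilon$ for some $j\in[d]$. By \eqref{eq:kl} and the bound $s_{d+1}\ge1/(d+1)$, the set $K$ then contains $\bs+c\sqrt t\,\bb{v}_j$ for $t\le1$ and some $c$ depending only on $\epsilon$ and $d$. Through $K'$, it also contains a ball of radius $ct$ whose center is within $Ct$ of $\bs$. By convexity, $|K|\ge ct^{d-1/2}$ for small $t$. As $f$ is bounded below, the claim again holds for small $t$.

For $t>t_0$, monotonicity and Lemma~\ref{lem:kernel}(c) bound the left-hand side from below by $\max\{(1-\eta)f_*t_0^d/d!,\ t-\log C\}$, which is at least $ct$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Aitchison and Lauder(1985)]{AL85}
Aitchison, J., and Lauder, I.~J. (1985). Kernel density estimation for compositional data. \emph{J. R. Stat. Soc. Ser. C}, 34, 129--137.

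\bibitem[Audibert and Tsybakov(2007)]{AT07}
Audibert, J.-Y., and Tsybakov, A.~B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35, 608--633.

\bibitem[Bertin et~al.(2023)]{BGKO23}
Bertin, K., Genest, C., Klutchnikoff, N., and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.}, 195, 105158.

\bibitem[Bouzebda et~al.(2024)]{BNE24}
Bouzebda, S., Nezzal, A., and Elhattab, I. (2024). Limit theorems for nonparametric conditional $U$-statistics smoothed by asymmetric kernels. \emph{AIMS Math.}, 9, 26195--26282.

\bibitem[Brudnyi and Ganzburg(1973)]{BG73}
Brudnyi, Yu.~A., and Ganzburg, M.~I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7, 345--356.

\bibitem[Chen(2002)]{Chen02}
Chen, S.~X. (2002). Local linear smoothers using asymmetric kernels. \emph{Ann. Inst. Statist. Math.}, 54, 312--323.

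\bibitem[Cheng et~al.(1997)]{CHT97}
Cheng, M.-Y., Hall, P., and Titterington, D.~M. (1997). On the shrinkage of local linear curve estimators. \emph{Stat. Comput.}, 7, 11--17.

\bibitem[Chung and Yao(1977)]{CY77}
Chung, K.~C., and Yao, T.~H. (1977). On lattices admitting unique Lagrange interpolations. \emph{SIAM J. Numer. Anal.}, 14, 735--743.

\bibitem[Daayeb et~al.(2025)]{DGKKO25}
Daayeb, H., Genest, C., Khardani, S., Klutchnikoff, N., and Ouimet, F. (2025). On the Dirichlet-kernel Gasser--M\"uller estimator and its competitors for fixed design regression on the simplex. arXiv:2502.08461.

\bibitem[Fan(1993)]{Fan93}
Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. \emph{Ann. Statist.}, 21, 196--216.

\bibitem[Genest and Ouimet(2024)]{GO24}
Genest, C., and Ouimet, F. (2024). Local linear smoothing for regression surfaces on the simplex using Dirichlet kernels. arXiv:2408.07209.

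\bibitem[Hall and Marron(1997)]{HM97}
Hall, P., and Marron, J.~S. (1997). On the role of the shrinkage parameter in local linear smoothing. \emph{Probab. Theory Related Fields}, 108, 495--516.

\bibitem[Mourtada(2022)]{Mou22}
Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50, 2157--2178.

\bibitem[Ouimet and Tolosana-Delgado(2022)]{OT22}
Ouimet, F., and Tolosana-Delgado, R. (2022). Asymptotic properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.}, 187, 104832.

\bibitem[Ruppert and Wand(1994)]{RW94}
Ruppert, D., and Wand, M.~P. (1994). Multivariate locally weighted least squares regression. \emph{Ann. Statist.}, 22, 1346--1370.

\bibitem[Seifert and Gasser(1996)]{SG96}
Seifert, B., and Gasser, T. (1996). Finite-sample variance of local polynomials: Analysis and solutions. \emph{J. Amer. Statist. Assoc.}, 91, 267--275.

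\bibitem[Stone(1982)]{Stone82}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1040--1053.

\end{thebibliography}
}

\end{document}
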